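\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ren}{\mathrm{Ren}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\DeltaK}{\Delta([K])}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}

\title{Normalized losses: a short proof of the\\ exact variable-temperature regret decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Balsubramani's decomposition of exponential-weights regret into an intrinsic-time loss, a retempering drift, and a terminal relative-entropy transport.
None of these terms changes when a constant is added to a round's losses, and the constants can be chosen so that every distribution played has partition function one.
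The learner's loss is then the sum of the first two terms and the comparator's loss is minus the third, so the decomposition becomes the definition of regret.
One application of Jensen's inequality gives the sign of the drift.
The proof covers all real losses, positive learning rates, and comparators.
It uses no one-step relative-entropy identity, no telescoping of a potential, and no variational formula.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We analyze exponential weights by choosing, in each round, the origin from which losses are measured.
The algorithm and its regret see only differences between actions, so this choice is free.
The concentration game of Balsubramani \cite{game} puts the origin at the learner's mean loss and then follows the log-partition function through the run.
We put the origin where the log-partition function is zero.
The main theorem of \cite{game} can then be read from its definitions.

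\subsection{The update and the three terms}
\label{sec:setup}

Let $\pi\in\DeltaK$ be a prior of full support on $K$ actions, let $c_1,\dots,c_T\in\R^K$ be loss vectors, and let $\eta_1,\dots,\eta_T>0$ be learning rates, also called scales.
Write $C_t:=c_1+\dots+c_t$, with $C_0=0$.
Products, quotients, powers, exponentials and logarithms of vectors are taken coordinatewise.
The Gibbs posterior and its free energy are
\begin{equation}\label{eq:gibbs}
\rho_{t,\eta}:=\frac{\pi e^{-\eta C_t}}{\inner{\pi}{e^{-\eta C_t}}},
\qquad
A_t(\eta):=-\frac1\eta\log\inner{\pi}{e^{-\eta C_t}}.
\end{equation}
In round $t$ the learner plays $p_t:=\rho_{t-1,\eta_t}$.
Its regret against a comparator $\nu\in\DeltaK$ is
\begin{equation}\label{eq:regret}
R_T^c(\nu):=\sum_{t=1}^T\inner{p_t}{c_t}-\inner{\nu}{C_T}.
\end{equation}
The decomposition is built from a centered cumulant, a \emph{retempering drift}, and a \emph{terminal transport}:
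\begin{align}
Q_t(c)&:=\frac1{\eta_t^2}\log\inner{p_t}{e^{-\eta_t(c_t-\inner{p_t}{c_t}\1)}},\label{eq:Q}\\
D_T&:=\sum_{t=1}^{T-1}d_t,\qquad d_t:=A_t(\eta_t)-A_t(\eta_{t+1}),\label{eq:D}\\
B_T(\nu)&:=\frac{\KL(\nu\|\pi)-\KL(\nu\|\rho_{T,\eta_T})}{\eta_T},\label{eq:B}
\end{align}
where $\KL(\nu\|p):=\sum_i\nu(i)\log(\nu(i)/p(i))$ and $0\log0=0$.
The sum $\sum_t\eta_tQ_t(c)$ is the \emph{intrinsic-time loss}.
Theorem~4.3 of \cite{game}, which also appears in \cite{adaptive}, states that
\begin{equation}\label{eq:main}
R_T^c(\nu)=\sum_{t=1}^T\eta_tQ_t(c)+D_T+B_T(\nu),
\end{equation}
and that $D_T\le0$ when the rates are nonincreasing.

\subsection{Main results}

Our contribution is a simpler proof of that theorem, with no added hypothesis.
It has two steps.
A shift of the losses removes the denominator from the learner's weights and changes nothing in \eqref{eq:main} (Proposition~\ref{prop:normalize}).
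After the shift, the two terms of \eqref{eq:regret} can be evaluated separately, in one line each (Theorem~\ref{thm:main}).
The same computation expresses each $d_t$ as a multiple of a R\'enyi divergence (Corollary~\ref{cor:renyi}).

The complete proofs are in Appendix~\ref{app:proofs}, and Jensen's inequality is the only outside fact they use.
Section~\ref{sec:related} compares them with earlier arguments step by step.

\section{Coordinates, shifts, and normalized losses}
\label{sec:coordinates}

Throughout we set $\eta_{T+1}:=\eta_T$.
This convention lets the last round be treated like the others:
\[
p_{T+1}=\rho_{T,\eta_T},\qquad d_T=0,\qquad D_T=\sum_{t=1}^Td_t.
\]
Call the losses \emph{normalized} if $A_t(\eta_{t+1})=0$ for $0\le t\le T$, that is, if each of $p_1,\dots,p_{T+1}$ has denominator one in \eqref{eq:gibbs}.
For normalized losses the definitions of the play and the drift reduce to
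\begin{equation}\label{eq:normalized}
p_{t+1}=\pi e^{-\eta_{t+1}C_t}\quad(0\le t\le T),
\qquad\qquad
d_t=A_t(\eta_t)\quad(1\le t\le T).
\end{equation}
Every run can be put in this form.

\begin{proposition}[Normalization]
\label{prop:normalize}
Let $a_0=0$ and $a_1,\dots,a_T\in\R$.
Keep the rates fixed, and replace the losses by those with cumulative sums $C_t-a_t\1$.
Then $p_t$, $R_T^c(\nu)$, $Q_t(c)$, $d_t$ and $B_T(\nu)$ are unchanged.
The choice $a_t=A_t(\eta_{t+1})$ makes the losses normalized.
\end{proposition}

The shift is applied to a completed run, in which the rates are just a list of positive numbers.
The rule that selected them is never rerun on the shifted losses.
Adaptive schedules and adaptive adversaries are therefore covered, as is every prefix of a longer run.

\section{Changing scale: the decomposition and the drift}
\label{sec:decomposition}

\subsection{The learner's loss and the comparator's loss}

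For any losses, \eqref{eq:Q} says that the learner's loss $\inner{p_t}{c_t}$ is $\eta_tQ_t(c)$ plus the \emph{mix loss} $m_t:=-\eta_t^{-1}\log\inner{p_t}{e^{-\eta_tc_t}}$.
For normalized losses the mix loss of each round is exactly that round's drift.
Normalized cumulative losses are also rescaled log-ratios of prior to posterior, so averaging $C_T$ under $\nu$ gives a difference of relative entropies.
These two observations give the identity.

\begin{theorem}[The variable-temperature decomposition of \cite{game,adaptive}]
\label{thm:main}
For all $c_1,\dots,c_T\in\R^K$, all $\eta_1,\dots,\eta_T>0$, and all $\nu\in\DeltaK$,
\[
R_T^c(\nu)=\sum_{t=1}^T\eta_tQ_t(c)+D_T+B_T(\nu).
\]
Moreover, $D_T\le0$ whenever $\eta_1\ge\dots\ge\eta_T$.
\end{theorem}

The proof (Appendix~\ref{app:pf-decomposition}) shows that, for normalized losses,
\begin{equation}\label{eq:halves}
\underbrace{\inner{p_t}{c_t}=\eta_tQ_t(c)+d_t}_{\text{learner, in each round}},
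\qquad\qquad
\underbrace{\inner{\nu}{C_T}=-B_T(\nu)}_{\text{comparator}}.
\end{equation}
When these are substituted into \eqref{eq:regret}, nothing cancels.
Each term that appears is a term of the theorem.

\subsection{The drift as a R\'enyi divergence}

The sign of $d_t$ comes from a moment of the likelihood ratio $p_{t+1}/\pi$, and that moment has a standard name.
For $r>0$ with $r\ne1$, the R\'enyi divergence is $\Ren_r(p\|\pi):=(r-1)^{-1}\log\inner{\pi}{(p/\pi)^r}$, and $\Ren_1:=\KL$.

\begin{corollary}[Size of the drift]
\label{cor:renyi}
For all losses and all positive rates,
\begin{equation}\label{eq:renyi}
d_t=\Bigl(\frac1{\eta_t}-\frac1{\eta_{t+1}}\Bigr)\Ren_{\eta_t/\eta_{t+1}}(p_{t+1}\|\pi).
\end{equation}
If $C_t$ is a constant vector then $d_t=0$.
Otherwise $d_t$ has the same sign as $\eta_{t+1}-\eta_t$.
\end{corollary}

Formula \eqref{eq:renyi} is the known relation between free energy and R\'enyi entropy \cite{baez}, taken relative to a prior.
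It shows that a nonincreasing schedule has $D_T<0$ exactly when the rate drops at some time at which the actions are not all tied.

\section{Related work}
\label{sec:related}

The theorem, its notation and the names of its terms are due to Balsubramani \cite{game,adaptive}.
The proof of Theorem~4.3 in \cite{game} begins with a one-step relative-entropy identity, Proposition~3.4 there.
The resulting differences do not telescope when the rate varies, so a second identity converts them into free energies.
These are summed and reindexed, and the endpoint is converted back into relative entropies.
The sign of the drift is then deduced from the Gibbs variational formula.
Here relative entropy is used once, in unfolding the definition of $B_T(\nu)$.

The shortest earlier route we know works with free energies throughout.
In inequality form it is Lemma~2 of de Rooij, van Erven, Gr\"unwald and Koolen \cite{adahedge}, who attribute it to Kalnishkan and Vyugin \cite{waa}.
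In equality form, and in centered coordinates, it is contained in the proof of Proposition~4.7 of \cite{game}.
Regret equalities for general regularizers are of the same type \cite[Section~7.1]{orabona}.
After splitting the learner's loss into $m_t$ and the mixability gap $\eta_tQ_t(c)$, a step we also take, that route establishes
\begin{align*}
m_t&=A_t(\eta_t)-A_{t-1}(\eta_t),\\
\sum_{t=1}^T\bigl(A_t(\eta_t)-A_{t-1}(\eta_t)\bigr)&=A_T(\eta_T)+D_T,\\
B_T(\nu)&=A_T(\eta_T)-\inner{\nu}{C_T}.
\end{align*}
It then eliminates $A_T(\eta_T)$ and appeals to a separate fact, the monotonicity of $A_t(\eta)$ in $\eta$.
For normalized losses the first line reads $m_t=d_t$.
The second line, which is the step that links different rounds, is no longer needed, and the third has no endpoint term to eliminate.
The sign comes from the sum already evaluated in the first line.
The one step we add is Proposition~\ref{prop:normalize}.

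The ingredients are familiar.
Invariance of exponential weights under translation of the losses is used in \cite{adahedge} to reduce to losses in $[0,1]$, and in \cite[Section~2.1]{game} to center them.
Writing a single distribution as a Gibbs state with partition function one is the device by which Baez \cite{baez} relates free energy to R\'enyi entropy; he credits forms of that relation to Beck and Schl\"ogl, Polettini, and Downes.
Chernov and Zhdanov \cite{cz} handle a decreasing rate by applying Jensen's inequality to a power of the weights, as we do, within an induction that keeps their total mass at most one.
What we add is to make the mass exactly one in every round by a shift of the losses, which separates the identity into the two halves \eqref{eq:halves}.

\section{Discussion}
\label{sec:discussion}

The simplification comes from a choice of coordinates, and the theorem and the regret bounds that follow from it are unchanged.
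Relative to the proof given for it in \cite{game}, we remove two auxiliary identities, a telescoping argument and a variational formula.
The free-energy route was already short, so the saving there is smaller: a calculation across rounds is replaced by a symmetry visible in the definitions.

The centered coordinates of \cite{game} are another instance of Proposition~\ref{prop:normalize}, with $a_t=\sum_{s\le t}\inner{p_s}{c_s}$.
After that shift, $-C_t$ is the state $S_t$ of the concentration game and $-A_t(\eta)$ is its potential $W_\eta(S_t)$.
Theorem~\ref{thm:main} therefore also gives the identity in its game form, with $D_T=\sum_{t<T}\bigl(W_{\eta_{t+1}}(S_t)-W_{\eta_t}(S_t)\bigr)$.

Finiteness of the action set plays no essential role.
If $\pi$ is any probability measure, the $c_t$ are bounded and measurable, and $\KL(\nu\|\pi)<\infty$, the proof of Theorem~\ref{thm:main} applies with inner products read as integrals and $p_t/\pi$ read as a density.

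\appendix
\section{Proofs}
\label{app:proofs}

Recall the convention $\eta_{T+1}=\eta_T$.

\subsection{Proofs from Section~\ref{sec:coordinates}}

\begin{proof}[Proof of Proposition~\ref{prop:normalize}]
The shift multiplies $\pi e^{-\eta C_t}$ by the scalar $e^{\eta a_t}$.
It therefore preserves $\rho_{t,\eta}$, and with it the plays and $B_T(\nu)$.
It lowers $A_t(\eta)$ by $a_t$ for every $\eta$, and so preserves $d_t$.
Each $c_t$ moves by a constant vector, which affects neither $\inner{p_t-\nu}{c_t}$ nor $c_t-\inner{p_t}{c_t}\1$, so $R_T^c(\nu)$ and $Q_t(c)$ are preserved.
The choice $a_t=A_t(\eta_{t+1})$ has $a_0=0$ because $C_0=0$, and it lowers $A_t(\eta_{t+1})$ to zero.
\end{proof}

\subsection{Proofs from Section~\ref{sec:decomposition}}
\label{app:pf-decomposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:normalize} we may assume \eqref{eq:normalized}.
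Then for $1\le t\le T$,
\begin{equation}\label{eq:key}
\inner{p_t}{e^{-\eta_tc_t}}=\inner{\pi}{e^{-\eta_tC_t}}=e^{-\eta_td_t},
\end{equation}
so \eqref{eq:Q} reads $\inner{p_t}{c_t}=\eta_tQ_t(c)+d_t$.
Likewise \eqref{eq:B} reads
\[
B_T(\nu)=\eta_T^{-1}\inner{\nu}{\log(p_{T+1}/\pi)}=-\inner{\nu}{C_T}.
\]
Substituting both into \eqref{eq:regret} gives the identity.
If $r:=\eta_t/\eta_{t+1}\ge1$, the middle term of \eqref{eq:key} equals $\inner{\pi}{(p_{t+1}/\pi)^r}$, which by Jensen's inequality is at least $\inner{\pi}{p_{t+1}/\pi}^r=1$.
Hence $d_t\le0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:renyi}]
The statement is unaffected by shifts, so assume \eqref{eq:normalized} and let $r:=\eta_t/\eta_{t+1}$.
If $r=1$, both sides of \eqref{eq:renyi} vanish.
Otherwise \eqref{eq:key} gives
\[
-\eta_td_t=\log\inner{\pi}{(p_{t+1}/\pi)^r}=(r-1)\Ren_r(p_{t+1}\|\pi),
\]
and division by $-\eta_t$ yields \eqref{eq:renyi}.
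The ratio $p_{t+1}/\pi$ has mean one under $\pi$, and it is constant exactly when $C_t$ is.
If it is constant, the logarithm above is zero.
If it is not, the strict form of Jensen's inequality makes the logarithm positive for $r>1$ and negative for $r<1$.
\end{proof}

\end{document}
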